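# How Many Generator Calls Do Newsvendor and Pricing Decisions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling stage of the generative newsvendor method of Gong, Liu and Zhang (2024). A trained demand generator is available as a black box. It is bounded, is Lipschitz in features and price, and has a bounded output density. It may be called $N$ times, in $R$ parallel batches, to set orders at $T$ given feature–price pairs. Sampling separately for each pair has worst-case regret of order $\sqrt{T/N}$. We prove that for every list of pairs, every $R$ and every $N\ge T^{4/3}$, the minimax regret is $\sqrt{\Gamma_R/N}$, up to logarithms and dimension-free constants. Here $\Gamma_R$ is determined by the lightest spanning forests of depth at most $R$ on subsets of the list. For fixed $R$ and the worst list in a box of fixed dimension $d$, it has order $T^{(d-4+\gamma_R)^+/d}$, where $\gamma_R=1/(1+d+\dots+d^{R-1})$. For joint pricing and ordering we also find the minimax regret up to logarithms, and one batch attains it. The lower bounds assume that the constants defining the generator class exceed fixed thresholds.

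## 1. Introduction

The newsvendor model balances lost sales against unsold stock, and its feature-based version lets the order respond to market conditions. Gong, Liu and Zhang (2024), henceforth GLZ, train a conditional generator of demand and make each decision from $M$ generated demands. They prove consistency as the training set and $M$ grow, and they stress that the forward passes can run in parallel.

Once the generator is trained, forward passes are the recurring expense. We ask how far their use can be improved in the two scenarios of GLZ:

- **Inventory at given prices (O-A).** Orders are needed at $T$ feature–price pairs, such as the stores of a chain.
- **Joint pricing and inventory (O-B).** A price and an order are needed at each of $T$ feature vectors.

A generator allows the same latent draw, or *seed*, to be reused at different inputs. Its value at one input shows whether it can matter for the critical quantile nearby, so most seeds can be screened out. Each screening step, however, must wait for a batch to finish.

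Our main theorem resolves this trade-off for every list, provided the budget allows $T^{1/3}$ calls per decision on average. Up to logarithms, the best algorithm passes seeds down spanning forests whose depth is at most the number of batches. An edge costs calls in proportion to its length. The lower bound covers all randomized black-box algorithms. Neither a lower bound on the density nor a unique optimal order is assumed.

With five features in a box, the worst list of $T$ orders is as hard as about $T^{1/2}$ separate orders with one batch, $T^{5/14}$ with two, and $T^{1/3}$ with unlimited batches. A second theorem shows that, for (O-B), extra batches gain at most logarithmic factors in the worst case.

### 1.1. Literature Review

#### 1.1.1. Sample-based newsvendor decisions

Ban and Rudin (2019) and Han et al. (2023) bound the error of learning from historical data. For one order, the worst-case rate $M^{-1/2}$ is standard; see Levi et al. (2007) and Cheung and Simchi-Levi (2019). Hong et al. (2026) bound the regret of a generative decision by a training error plus a sampling error of order $M^{-1/2}$. We determine how far the sampling error can be reduced when many decisions share a budget.

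#### 1.1.2. Multilevel simulation

The closest complexity results concern parametric integration. Heinrich and Sindambiwe (1999) give optimal multilevel methods, and Heinrich (2023) shows that adaptivity can help polynomially for some function classes. Rosenbaum and Staum (2017) use multilevel sampling for simulation metamodels. Our upper bound for (O-B) is an application of this method.

Our inventory algorithm borrows three further ideas:

- multilevel estimation of distribution functions (Giles et al. 2015);
- selective refinement near a threshold (Elfverson et al. 2014, 2016; Haji-Ali et al. 2022);
- intersection of confidence intervals (Goldenshluger and Nemirovski 1997).

The cited refinement results are upper bounds for a single quantile or probability. To our knowledge, matching bounds for every list and every number of batches are new.

#### 1.1.3. Spanning trees of bounded depth

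Althaus et al. (2005) approximate minimum spanning trees of bounded depth. Clementi et al. (2007) determine their weight for random Euclidean points. The geometric exponent behind Corollary 1 is theirs, and we include a short proof of the version we need. Our contribution is to show that such trees govern the number of generator calls.

### 1.2. Organization

Sections 2 and 3 set up the problem. Section 4 gives the inventory algorithm, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendices.

## 2. Preliminaries: Newsvendor Problem

Features lie in a bounded set $\mathcal X\subset\mathbb R^k$ and prices in $\mathcal P=[p_-,p_+]$. The salvage value $s$ and unit cost $c$ satisfy $s<c<p_-<p_+$. A *context* is a point $z=(x,p)\in\mathcal Z=\mathcal X\times\mathcal P$, and $|\cdot|$ is the Euclidean norm. For demand $y$ and order $q$, profit is
$$\Pi(y,p,q)=(p-s)\min(q,y)-(c-s)q.$$

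Write $\pi(z,q)$ for expected profit and $F(\cdot|z)$ for the demand distribution function, assumed continuous. The critical ratio is $\rho(z)=(p-c)/(p-s)$. It has range $[\rho_-,\rho_+]\subset(0,1)$ and Lipschitz constant $L_\rho$. Any $q^*$ with $F(q^*|z)=\rho(z)$ is optimal, and the regret of $q$ is
$$\pi(z,q^*)-\pi(z,q)=(p-s)\int_{q^*}^q\big(F(t|z)-\rho(z)\big)\,dt.\tag{1}$$

## 3. Feature-Based Decisions under a Call Budget

### 3.1. Generators and Algorithms

Demand at $z$ is $G(z,\eta)$, where the seed $\eta$ is standard Gaussian of any fixed dimension. We use the class in Assumption 3 of GLZ.

**Assumption 1.** The generator belongs to the class $\mathcal G$ of measurable maps with values in $[0,C]$ such that every $G(\cdot,\eta)$ is $L$-Lipschitz and every $G(z,\eta)$ has density at most $C_1$.

Orders may be restricted to $[0,C]$, so regret is bounded. Assumption 1 gives
$$F\big(t-L|z-z'|\,\big|\,z'\big)\le F(t|z)\le F\big(t+L|z-z'|\,\big|\,z'\big).\tag{2}$$
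Consequently the *centered rank* $\chi(z,\eta)=F(G(z,\eta)|z)-\rho(z)$ is Lipschitz in $z$ with constant $B=2C_1L+L_\rho$.

A *call* chooses any $(z,\eta)$ and receives $G(z,\eta)$. An algorithm knows the list, the costs and $(C,L,C_1)$, and may randomize. It makes at most $N$ calls in at most $R\in\{1,2,\dots,\infty\}$ batches. The calls in a batch may depend on answers from earlier batches only.

For a list $\mathcal S\subset\mathcal Z$ of $T$ contexts, define
$$\mathcal E^{\rm inv}_R(\mathcal S,N)=\inf_{\text{algorithms}}\ \sup_{G\in\mathcal G}\ \max_{z\in\mathcal S}\ \mathbb E\Big[\max_q\pi(z,q)-\pi(z,\hat q(z))\Big].$$
For $\mathcal S\subset\mathcal X$, define $\mathcal E^{\rm joint}_R(\mathcal S,N)$ in the same way, with decision $(p,q)$. Regret is measured under the generator's own law. Our lower bounds therefore apply even when training is perfect.

### 3.2. The Effective Number of Decisions

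The *weight* of a rooted forest on a finite set $A$ is its number of roots plus the total length of its edges. Roots have depth one. Let $W_R(A)$ be the least weight of a forest with vertex set $A$ and depth at most $R$.

Let $\operatorname{sep}(A)$ be the smallest distance between distinct points of $A$, capped at one. It equals one for a singleton. Define
$$\Gamma_R(\mathcal S)=\max_{\emptyset\ne A\subseteq\mathcal S}\operatorname{sep}(A)^3\,W_R(A),\qquad \Gamma_*(\mathcal S)=\max_{\emptyset\ne A\subseteq\mathcal S}\operatorname{sep}(A)^4\,|A|.$$
Since $\operatorname{sep}(A)|A|\le W_R(A)\le|A|$, we have $1\le\Gamma_*\le\Gamma_R\le T$.

**Example 1.** Let the contexts form a regular simplex with side $T^{-1/4}$. Then $\Gamma_1=T^{1/4}$, while stars give $\Gamma_2\le2$. No list has a gap of larger order, because $u^3|A|=(u^4|A|)^{3/4}|A|^{1/4}$ implies $\Gamma_1\le T^{1/4}\Gamma_*$.

Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $(c,s,p_\pm,C,L,C_1)$. In particular, they do not depend on $k$, $R$ or $\mathcal S$.

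## 4. A Screening Solution for Inventory

### 4.1. Nets, Forests and Seeds

Let $K_0,K_1\ge1$ be constants fixed in Appendix B. Put
$$\Lambda=\log(eN),\qquad \epsilon=K_0\Lambda^{3/2}\sqrt{\Gamma_R/N},\qquad u_j=2^{-j}.$$
If $\epsilon>1$, order zero everywhere. Otherwise let $J$ be the largest integer with $u_J^2\ge\epsilon$.

Choose $A_0\subseteq\dots\subseteq A_J\subseteq\mathcal S$, where $A_j$ is a maximal subset with pairwise distances at least $u_j$. For $j\ge1$, give each $v\in A_j$ a nearest point $v^-\in A_{j-1}$, its *partner*. Then $|v-v^-|\le2u_j$. For $z\in\mathcal S$, let $z_J$ be a nearest point of $A_J$ and set $z_{j-1}=z_j^-$. Summing distances gives
$$|z-z_i|\le2u_i,\qquad |z_j-z_i|\le2u_i\qquad(i\le j).\tag{3}$$

**Proposition 1.** *Each $A_j$ carries a forest $\mathcal F_j$ of depth at most $\min(R,j+1)$ and weight at most $3\Gamma_Ru_j^{-3}$. Moreover, $\Gamma_\infty\le24\Gamma_*$.*

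Level $j$ has its own $M_j=\lceil\Lambda u_j^3/\epsilon^2\rceil$ independent seeds $\eta_{j,m}$. Put $g_j=\sqrt{2\Lambda/M_j}$. In $\mathcal F_j$, give the edge from a parent $w$ to a child $v$ the cost $e(v)=B|v-w|+3g_j$. Define the margin
$$\theta(v)=(4K_1+3B)u_j+\text{the largest cost of a downward path from }v.$$

### 4.2. Decision-Making

At each vertex of $\mathcal F_j$, every level-$j$ seed is labeled *open*, *low* or *high*. Only open seeds are evaluated. Write
$$D_{j,m}(v,t)=\mathbf 1\{G(v,\eta_{j,m})\le t\}-\mathbf 1\{G(v^-,\eta_{j,m})\le t\},$$
omitting the second term when $j=0$.

**Algorithm 1 (Screening and ordering).**

1. Label all seeds open at all roots.
2. In batch $r$, for every $j$ and every vertex $w$ of depth $r$ in $\mathcal F_j$, evaluate the open seeds at $w$ and, if $j\ge1$, at $w^-$.
3. After that batch, assign each seed $\eta$ open at $w$ the estimated rank
$$\tilde\chi=\frac{\#\{\text{low at }w\}+\#\{\eta'\text{ open at }w:G(w,\eta')\le G(w,\eta)\}}{M_j}-\rho(w).$$
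4. For each child $v$ of $w$, put $\tau=\theta(v)+B|v-w|$. Low and high labels are inherited. An open seed becomes low at $v$ if $\tilde\chi<-\tau-g_j$, becomes high if $\tilde\chi>\tau+g_j$, and otherwise stays open.
5. After the last batch, put $\alpha_j=2K_1\epsilon/u_j$ and
$$\hat F_j(t|z)=\sum_{i=0}^j\frac1{M_i}\sum_{m\text{ open at }z_i}D_{i,m}(z_i,t).$$
6. With $j\le J$ and $t\in\epsilon\mathbb Z$ ranging freely, order the midpoint of
$$\underline q=\max\big(\{0\}\cup\{t-2Lu_j:\hat F_j(t|z)<\rho(z)-\alpha_j\}\big),$$
$$\overline q=\min\big(\{C\}\cup\{t+2Lu_j:\hat F_j(t|z)>\rho(z)+\alpha_j\}\big).$$

If a batch would exceed the budget, stop and order zero everywhere.

### 4.3. Method Comparison

Table 1 anticipates Theorem 1 and Corollary 1. Each entry $\Gamma$ corresponds to regret $\sqrt{\Gamma/N}$ up to logarithms, for $N\ge T^{4/3}$.

**Table 1.** Effective number of orders for the worst list in a box of dimension $d=k+1$.

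| Method | Fixed $d$ | Five features |
|---|---|---|
| Separate sampling (GLZ) | $T$ | $T$ |
| Optimal, one batch | $T^{(d-3)^+/d}$ | $T^{1/2}$ |
| Optimal, two batches | $T^{(d-4+1/(d+1))^+/d}$ | $T^{5/14}$ |
| Optimal, unlimited batches | $T^{(d-4)^+/d}$ | $T^{1/3}$ |

## 5. Theoretical Results

**Theorem 1.** *Let Assumption 1 hold with $L>0$ and $C,C_1\ge3$. For every list $\mathcal S$ of $T$ contexts, every $R$ and every $N\ge T^{4/3}$,*
$$\frac1{\log^6(eT)}\sqrt{\frac{\Gamma_R(\mathcal S)}N}\ \lesssim\ \mathcal E^{\rm inv}_R(\mathcal S,N)\ \lesssim\ \log^{3/2}(eN)\sqrt{\frac{\Gamma_R(\mathcal S)}N}.$$
*Algorithm 1 attains the upper bound.*

GLZ's inventory algorithm uses $N=MT$ calls, so the budget condition reads $M\ge T^{1/3}$. Theorem 1 says that its sampling error can be reduced by the factor $\sqrt{T/\Gamma_R}$ and, up to logarithms, by no more. The lower bound allows calls at unlisted contexts and any method of choosing seeds.

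**Corollary 1.** *Let $\mathcal X=[0,1]^k$, $d=k+1$ and $\gamma_R=1/(1+d+\dots+d^{R-1})$. For finite $R$, with constants that also depend on $d$,*
$$R^{-d-1}\,T^{(d-4+\gamma_R)^+/d}\ \lesssim\ \sup_{|\mathcal S|\le T}\Gamma_R(\mathcal S)\ \lesssim\ R\,T^{(d-4+\gamma_R)^+/d}.$$
*For $R=\infty$, the supremum has order $T^{(d-4)^+/d}$.*

With at most two features, one batch thus serves the whole list nearly as accurately as if all $N$ calls went to a single order. With three or more, every additional batch strictly lowers the exponent.

For pricing, let $\mathcal S\subset\mathcal X$ contain $T$ feature vectors and define
$$\psi(\mathcal S,N)=\max_{\emptyset\ne A\subseteq\mathcal S}\min\Big\{\operatorname{sep}(A),\sqrt{\operatorname{sep}(A)|A|/N}\Big\}.$$

**Theorem 2.** *Let Assumption 1 hold with $C_1\ge3$ and with $C,L$ above thresholds depending only on $(c,s,p_\pm)$. For every $\mathcal S$, $R$ and $N\ge1$,*
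$$\psi(\mathcal S,N)\ \lesssim\ \mathcal E^{\rm joint}_R(\mathcal S,N)\ \lesssim\ \log^2(eNT)\,\psi(\mathcal S,N).$$

The rate does not depend on $R$. For one feature vector it is $N^{-1/2}$. In comparison, balancing the price-grid bound in GLZ's Proposition 3 against the sampling error at each price gives $N^{-1/3}$, up to logarithms.

## 6. Conclusion

For the generator class of GLZ and budgets $N\ge T^{4/3}$, spanning forests of bounded depth determine the sampling cost of inventory decisions up to logarithms. For joint pricing, packing numbers determine it, whatever the number of batches.

### 6.1. Extensions and Future Work

We leave open the logarithmic gaps and the inventory rate for $N<T^{4/3}$. We count only generator calls, not the work of building forests or processing answers. The lower bounds concern black-box access to a class with no regularity in the seed. Access to network weights, or regularity in a low-dimensional seed as in Gu and Rey (2024), may permit faster methods.

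## Appendix A. Geometric Estimates

**Proof of Proposition 1.** Make the points of $A_0$ roots, and attach each point of $A_i\setminus A_{i-1}$ to its partner. This gives a forest on $A_j$ of depth at most $j+1$ and weight at most
$$\sum_{i\le j}2u_i|A_i|\le2\Gamma_*\sum_{i\le j}u_i^{-3}\le3\Gamma_*u_j^{-3}.$$
Use it if $R\ge j+1$. Otherwise use a forest attaining $W_R(A_j)\le\Gamma_Ru_j^{-3}$.

For the last claim, apply the same construction inside any nonempty $A\subseteq\mathcal S$, stopping when $u_j\le\operatorname{sep}(A)<2u_j$. The last net is all of $A$, so $\operatorname{sep}(A)^3W_\infty(A)\le24\Gamma_*$. ∎

**Proof of Corollary 1.** Put $a_0=0$ and $a_r=\gamma_R(d^{R-1}+\dots+d^{R-r})$. Then $a_R=1$ and $da_r-a_{r-1}=d-1+\gamma_R$. For an integer $m\ge1$, set $h_r=m^{-a_r/d}$, so that
$$h_{r-1}h_r^{-d}=\omega:=m^{(d-1+\gamma_R)/d}.$$

Given an $m$-point set $A$, take nested maximal $h_r$-separated subsets for $1\le r<R$, followed by $A$ itself. The $r$th set has $\lesssim h_r^{-d}$ points. Make the first set the roots, and attach each later point to a nearest point of the preceding set. This gives $W_R(A)\lesssim R\omega$. Since $\operatorname{sep}(A)\lesssim m^{-1/d}$, the upper bound follows.

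Conversely, take a regular grid with $m=\lfloor T^{1/d}\rfloor^d$ points, and a forest on it of depth at most $R$ and weight $W$. Call a vertex of depth $r$ a *hub* if it is a root or its parent edge is longer than $h_{r-1}$. There are at most $W/h_{r-1}$ hubs of depth $r$. Every vertex lies within $Rh_r$ of the last hub on its path from the root, where $r$ is that hub's depth. Counting grid points in these balls gives
$$m\lesssim\sum_{r=1}^R\frac W{h_{r-1}}\,m(Rh_r)^d=\frac{mR^{d+1}W}\omega.$$
The grid has separation $\gtrsim m^{-1/d}$. Together with $\Gamma_R\ge1$, this proves the lower bound.

For $R=\infty$, use $\Gamma_\infty\asymp\Gamma_*$ and the same separation estimates. ∎

## Appendix B. Upper Bound in Theorem 1

Write $\Gamma=\Gamma_R(\mathcal S)$. Regret is bounded, so we may assume $\epsilon\le1$. Then $\epsilon\ge N^{-1/2}$, $J+1\le\Lambda$, $\epsilon\le u_j^2$ and $M_j\le2\Lambda u_j^3/\epsilon^2$.

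**Step 1: Concentration.** Consider all seeds, whether or not the algorithm evaluates them. We claim that, for a suitable $K_1$ and with probability $1-O(1/N)$, the following hold for all $j\le J$, $v\in A_j$ and $t\in\epsilon\mathbb Z$:

- **(a)** The empirical distribution function of $G(v,\eta_{j,m})$, $m\le M_j$, is uniformly within $g_j$ of $F(\cdot|v)$.
- **(b)** The average of $D_{j,m}(v,t)$ is within $K_1\epsilon/u_j$ of its mean.
- **(c)** The average of $|D_{j,m}(v,t)|$ is at most $K_1u_j$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds each failure probability in (a) by $2e^{-2M_jg_j^2}\le N^{-4}$.

For $j\ge1$, a nonzero $D_{j,m}(v,t)$ requires $|G(v,\eta_{j,m})-t|\le2Lu_j$. Hence $\mathbb E|D_{j,m}|=\mathbb ED_{j,m}^2\lesssim u_j$, which also holds for $j=0$. By Bernstein's inequality, except with probability $N^{-4}$, both averages deviate from their means by
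$$\lesssim\sqrt{u_j\Lambda/M_j}+\Lambda/M_j\le2\epsilon/u_j\le2u_j.$$
Only $t\in[0,C]$ matters, so there are $O(N^3)$ events. A union bound proves the claim. We now work on this event.

**Step 2: Screening.** Fix $j$ and write $g=g_j$. We prove by induction on depth that
$$\text{low at }v\ \Rightarrow\ \chi(v,\eta)<-\theta(v),\qquad \text{high at }v\ \Rightarrow\ \chi(v,\eta)>\theta(v).\tag{4}$$
This is vacuous at roots. Suppose it holds at $w$. Let $\tilde F(t)$ be the fraction of seeds that are low at $w$, or are open with value at most $t$.

If $|F(t|w)-\rho(w)|\le\theta(w)$, then by (4) all low seeds have values below $t$ and all high seeds have values above $t$. So $\tilde F(t)$ equals the full empirical distribution function and is within $g$ of $F(t|w)$. Both functions are nondecreasing and $F$ is continuous. It follows that, for every $t$, the truncations of $\tilde F(t)-\rho(w)$ and $F(t|w)-\rho(w)$ to $[-\theta(w),\theta(w)]$ differ by at most $g$.

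For a child $v$, we have $\tau+3g=\theta(v)+e(v)\le\theta(w)$. A newly high seed therefore has $\chi(w,\eta)>\tau$, as does an inherited high seed. The Lipschitz property gives $\chi(v,\eta)>\theta(v)$. Low seeds are symmetric, which proves (4).

The same comparison shows that a seed open at $v$ has $|\chi(w,\eta)|\le\tau+2g$. By (a), the number of such seeds is at most
$$M_j(2\tau+6g)=2M_j\big(\theta(v)+e(v)\big).\tag{5}$$

**Step 3: Budget.** The forests have depth at most $R$, so $R$ batches suffice. Sum (5) over the nonroot vertices and add $M_j$ for each root. Each edge cost occurs at most $J+1$ times, and $u_j|A_j|\le\operatorname{weight}(\mathcal F_j)$. Level $j$ thus uses
$$\lesssim\Lambda M_j\big(\operatorname{weight}(\mathcal F_j)+g_j|A_j|\big)\lesssim\Lambda^2\Big(\frac\Gamma{\epsilon^2}+\frac{u_j^{3/2}|A_j|}\epsilon\Big)$$
calls. Since $N\ge T^{4/3}$,
$$u_j^{3/2}|A_j|=(u_j^4|A_j|)^{3/8}|A_j|^{5/8}\le\Gamma^{1/2}N^{15/32}.$$
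The total is therefore $\lesssim N/K_0^2+\Lambda^{3/2}N^{31/32}/K_0\lesssim N/K_0$, with constants independent of $K_0$. Fix $K_0$ so that the total is at most $N$.

**Step 4: Omitted seeds.** Fix $z$, $j$ and $t\in\epsilon\mathbb Z$, and put $y=F(t|z_j)-\rho(z)$. If all seeds were included in $\hat F_j$, its mean would telescope to $F(t|z_j)$. By (b), its error would be at most $\sum_{i\le j}K_1\epsilon/u_i\le\alpha_j$.

Suppose an omitted seed at level $i\le j$ has $D_{i,m}(z_i,t)\ne0$. Its value at $z_i$ is within $2Lu_i$ of $t$. By (2) and (3), $|\chi(z_i,\eta_{i,m})-y|\le3Bu_i$. Then (4) forces $|y|>4K_1u_i$. By (c), the omitted terms total at most $\sum_{i:\,4K_1u_i<|y|}K_1u_i\le|y|/2$. Hence
$$\big|\hat F_j(t|z)-\rho(z)-y\big|\le\alpha_j+|y|/2.\tag{6}$$

**Step 5: Regret.** By (6), the test defining $\overline q$ can succeed only if $y>0$, and the test defining $\underline q$ only if $y<0$. Thus (2) and (3) give $q^*\in[\underline q,\overline q]$.

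For any $j$, the upper test fails at the grid point in $[\overline q-2Lu_j-\epsilon,\ \overline q-2Lu_j)$. There (6) gives $y\le4\alpha_j$. With $K=4L+1$, inequality (2) and the symmetric argument yield
$$F(\overline q-Ku_j|z)\le\rho(z)+4\alpha_j,\qquad F(\underline q+Ku_j|z)\ge\rho(z)-4\alpha_j.\tag{7}$$

Let $h=(\overline q-\underline q)/2$, so $|\hat q-q^*|\le h$. If $h<Ku_J$, then (1) and the density bound give regret $\lesssim h^2\lesssim\epsilon$. Otherwise take the least $j$ with $Ku_j\le h$. Then $h\le\max(2K,C)u_j$, and (7) gives $|F(\hat q|z)-\rho(z)|\le4\alpha_j$. By (1), regret is $\lesssim h\alpha_j\lesssim\epsilon$. The exceptional event adds $O(1/N)$ to the expectation. ∎

## Appendix C. Lower Bound in Theorem 1

### C.1. Reduction to Random Scenarios

Consider finitely many laws of a random $L$-Lipschitz function $Y:\mathcal Z\to[0,C-1/2]$. Suppose that under each law every $Y(z)$ has density at most $2$. In the *scenario problem*, $Y_1,Y_2,\dots$ are independent draws from an unknown law in this family. A call $(z,m)$ returns $Y_m(z)$, and regret is measured under that law.

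**Lemma 1.** *If $C_1\ge3$, the minimax regret over $\mathcal G$ is at least that of the scenario problem with the same list, budget and number of batches. This holds for both (O-A) and (O-B).*

*Proof.* Fix $w\in(0,1/2)$ and an integer $n$. With $\Phi$ the normal distribution function, write $n\Phi(\eta_1)=m-1+\omega$, where $m$ is an integer and $\omega\in[0,1)$. Set $G(z,\eta)=Y_m(z)+w\omega$. One scenario call simulates a call to $G$.

Let $F_n(t|z)$ be the empirical distribution function of $Y_1(z),\dots,Y_n(z)$. Let $\Delta_n$ be its largest deviation from the true one over all $(t,z)$. Then $\Delta_n\to0$ almost surely, by the Glivenko–Cantelli theorem on finite nets of $\mathcal Z$ together with the Lipschitz and density bounds.

The density of $G(z,\eta)$ is $(F_n(t|z)-F_n(t-w|z))/w\le2+2\Delta_n/w$. So $G\in\mathcal G$ with probability tending to one. Expected profits under $G$ and under the scenario law differ by at most $(p_+-s)(w+C\Delta_n)$. Since regret is bounded, the claim follows on letting $n\to\infty$ and then $w\to0$. ∎

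We also use a standard change-of-measure bound; see Kaufmann et al. (2016).

**Lemma 2.** *Suppose scenarios are built from independent variables, which calls reveal. Let two laws differ only in one sign variable, which is fair under the first and has probabilities $1/2\pm\kappa$ under the second, with $\kappa\le1/4$. Suppose that whether a copy of this sign is first revealed by a call does not depend on its value. If on average at most $n_0$ copies are revealed under the first law and $\kappa^2n_0\le1/24$, then the two laws of the algorithm's output are within total variation $1/4$.*

*Proof.* By the chain rule, the divergence between the transcripts is at most $-\frac{n_0}2\log(1-4\kappa^2)\le3n_0\kappa^2\le1/8$. Apply Pinsker's inequality. ∎

### C.2. An Obstruction to Light Forests

Choose $A$ attaining $\Gamma_R$. Put $u=\operatorname{sep}(A)$, $W=W_R(A)$ and $\ell=\log(eT)$. From $1\le u^3W$ and $W\le T$ we get
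$$u\ge T^{-1/3},\qquad W/u\le T^{4/3}\le N.\tag{8}$$
In this appendix, $J$ is the least integer with $u_J<u$. Put $\alpha=2(J+1)\lceil\log_2(2T)\rceil$. Then $J+1\lesssim\ell$ and $\alpha\lesssim\ell^2$.

A *hierarchy* on a subset of $A$ is a sequence of successively finer partitions at levels $0,\dots,J$. Level-$i$ clusters must have diameter at most $u_i$ and mutual distances greater than $u_i/\alpha$. Level-$J$ clusters are necessarily singletons. Clusters at different levels are regarded as distinct, and $Q_i(v)$ denotes the level-$i$ cluster containing $v$.

**Lemma 3.** *There are a nonempty set $V\subseteq A$, a hierarchy on $V$, and $\beta\lesssim\ell^2/W$ with the following property. For every $v\in V$ and every division of $\{0,\dots,J\}$ into at most $R$ intervals, some interval $[i,i']$ satisfies*
$$|Q_{i'}(v)|\le\beta u_i|V|.\tag{9}$$

*Proof.* First, every nonempty $A'\subseteq A$ has a subset $A''$ of at least half its size that carries a hierarchy. We use the ball-growing argument of Awerbuch (1985).

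At level $i$, pick a remaining point and consider the closed balls around it of radii $lu_i/\alpha$. For some integer $0\le l<\alpha/2$, the next ball contains at most $2^{1/(J+1)}$ times as many remaining points. Otherwise the last ball would contain more than $T$ points. Keep the smaller ball as a cluster, discard the shell, and repeat.

Do this at level zero, and then inside each cluster at successive levels. Each level retains a fraction at least $2^{-1/(J+1)}$ of the points. Restricting all clusters to the survivors gives $A''$.

Now set $m_0=1+\log_{4/3}T$ and $\beta=16(J+1)m_0/W$. Call $v\in A''$ *easy* if some division into at most $R$ intervals has
$$|Q_{i'}(v)|>\tfrac12\beta u_i|A''|\quad\text{for all its intervals }[i,i'].$$
If at least half of $A''$ is not easy, let $V$ be the set of those points. The restricted hierarchy satisfies (9), and we are done.

Otherwise we connect the easy points cheaply. Choose a representative of each cluster. For each cluster $Q$ of level $i'$ and each $i\le i'$ with $u_i<2|Q|/(\beta|A''|)$, do the following:

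- If $i=0$, declare the representative of $Q$ a root.
- If $i\ge1$, join it to the representative of its ancestor at level $i-1$.

Either step has weight at most $2u_i$. Every easy point is now reached from a root by a path with at most $R$ vertices, one for each interval of its division. Summing the geometric series in $i$, the total weight is at most
$$\sum_Q\frac{8|Q|}{\beta|A''|}=\frac{8(J+1)}\beta.$$

Start with $A'=A$, remove the easy points, and repeat. If we never find $V$, each stage removes at least a quarter of $A'$. After at most $m_0$ stages, all of $A$ is connected at total weight at most $W/2$. A breadth-first forest from the declared roots then has depth at most $R$ and weight less than $W_R(A)$, a contradiction. ∎

### C.3. The Hard Scenarios

Put $\sigma_i=u_i/(2\alpha)$. For a level-$i$ cluster $Q$ of the hierarchy on $V$, define
$$O_Q=\{z:\operatorname{dist}(z,Q)\le\sigma_i\},\qquad \varphi_Q(z)=\min\big\{1,\big(2-2\operatorname{dist}(z,Q)/\sigma_i\big)^+\big\}.$$
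Neighborhoods at the same level are disjoint, and $\varphi_Q=1$ on the neighborhoods of the children of $Q$. For $v\in V$, let $\varphi_v^*$ be the same function formed with $\{v\}$ and $\sigma_{J+1}$.

Set $\lambda=\frac12\min(L,\rho_-,1-\rho_+)$, $b=\lambda\sigma_{J+1}/2$ and $t_v=1+\rho(v)$. Take independent variables $U\sim\mathrm{Unif}[0,1]$, $\xi_Q\sim\mathrm{Unif}[-1,1]$ and signs $\zeta_v$. Define
$$Y^0(z)=1+U+\lambda\sum_{i=0}^J\ \sum_{Q\text{ at level }i}\sigma_i\xi_Q\varphi_Q(z),\qquad H_v=\mathbf 1\{|Y^0(v)-t_v|\le b\},$$
$$Y(z)=Y^0(z)+2b\sum_{v\in V}H_v\zeta_v\varphi_v^*(z).$$
Under the null law all signs are fair. Under the alternative $(v,\pm)$, only $\zeta_v$ changes, and $\mathbb P(\zeta_v=1)=1/2\pm\kappa$.

These laws meet the conditions of Lemma 1:

- The sets on which the bumps lie strictly between zero and one are pairwise disjoint. So on $\mathbb R^{k+1}$ the gradient of $Y$ has norm at most $2\lambda\le L$ almost everywhere, and $Y$ is $L$-Lipschitz.
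- The total perturbation of $1+U$ is at most $\lambda\le1/4$.
- The density of $Y^0(z)$ is at most one. Given the signs, $Y(z)-Y^0(z)$ takes at most two values, so the density of $Y(z)$ is at most two.

The perturbation in $Y^0$ is centered and independent of $U$. Hence $\mathbb P(Y^0(v)\le t)=t-1$ on $[1+\lambda,2-\lambda]$, which contains $[t_v-b,t_v+b]$. The last term of $Y$ moves the mass $2b$ out of this window. Under $(v,\pm)$, therefore,
$$\mathbb P(Y(v)\le t)=\rho(v)\mp2b\kappa\qquad(|t-t_v|<b).\tag{10}$$

### C.4. Counting Informative Calls

We strengthen the oracle. A call $(z,m)$ reveals $U_m$ and every $\xi_{m,Q}$ with $z\in O_Q$. If $z\in O_{Q_J(v)}$, these variables determine $H_{m,v}$. When it equals one, the call also reveals $\zeta_{m,v}$. This information determines $Y_m(z)$.

Let $N_v$ be the number of copies of $\zeta_v$ revealed.

**Lemma 4.** *Under the null law, every algorithm with $N$ calls and $R$ batches satisfies*
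$$\sum_{v\in V}\mathbb EN_v\le N(J+1)^2\beta u_J|V|.$$

*Proof.* Call $(i,Q)$ a *light pair* if $Q$ has level at least $i$ and $|Q|\le\beta u_i|V|$. Let $\bar Q$ be its ancestor at level $i$, possibly $Q$ itself. Let $E(r,m,i,Q)$ be the event that scenario $m$ is called in $O_Q$ in batch $r$ and was not called in $O_{\bar Q}$ in any earlier batch.

Suppose $\zeta_{m,v}$ is revealed. Let $r_i$ be the first batch in which scenario $m$ is called in $O_{Q_i(v)}$. Then $1\le r_0\le\dots\le r_J\le R$. The intervals on which this sequence is constant divide the levels into at most $R$ parts. By Lemma 3, one of them, $[i,i']$, makes $(i,Q_{i'}(v))$ light. Since $r_i=r_{i'}$, the corresponding event occurs. Hence
$$\sum_vN_v\le\sum_{r,m}\ \sum_{(i,Q)\text{ light}}\mathbf 1_{E(r,m,i,Q)}\sum_{v\in Q}H_{m,v}.\tag{11}$$

Fix the algorithm's randomness and every variable except $\xi_{m,\bar Q}$. No answer depends on this variable until scenario $m$ is called in $O_{\bar Q}$. The calls of that batch are chosen before its answers arrive. So the indicator of $E(r,m,i,Q)$ does not depend on $\xi_{m,\bar Q}$.

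Under the same conditioning, for $v\in Q$ the value $Y_m^0(v)$ is uniform on an interval of length $2\lambda\sigma_i$. Thus $H_{m,v}=1$ with probability at most $b/(\lambda\sigma_i)\le u_J/u_i$. The term of (11) belonging to an event $E$ therefore has expectation at most
$$\mathbb P(E)\,|Q|\,u_J/u_i\le\mathbb P(E)\,\beta u_J|V|.$$
Each call accounts for at most $(J+1)^2$ events, so their probabilities sum to at most $N(J+1)^2$. ∎

**Completion of the proof.** By Lemma 4, some $v$ has $\mathbb EN_v\lesssim\ell^4Nu/W$ under the null law. Take
$$\kappa=\kappa_0\,\ell^{-2}\sqrt{W/(Nu)}$$
for a small constant $\kappa_0$. By (8), $\kappa\le1/4$, so Lemma 2 applies to both alternatives at $v$.

Under the null law, one of the events $\{\hat q(v)\le t_v\}$ and $\{\hat q(v)\ge t_v\}$ has probability at least $1/2$. Choose $(v,+)$ in the first case and $(v,-)$ in the second. Under that alternative the event has probability at least $1/4$. On it, (1) and (10) give regret at least $2(p_--s)b^2\kappa$. Since $b\gtrsim u/\ell^2$, expected regret is
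$$\gtrsim\ell^{-6}\sqrt{u^3W/N}=\ell^{-6}\sqrt{\Gamma_R/N}.$$
Lemma 1 transfers this bound to $\mathcal G$. ∎

## Appendix D. Proof of Theorem 2

**Upper bound.** Put $\Lambda=\log(eNT)$ and $\epsilon=K\sqrt\Lambda\,\psi$, with $K\ge2$. We may assume $\epsilon\le1$. Let $J$ be the largest integer with $u_J\ge\epsilon$. Since $\psi\ge N^{-1/2}$, we have $J+1\lesssim\Lambda$.

Let $A_j$ be a maximal $u_j$-separated subset of $\mathcal S$. Because $u_j>\psi$, the definition of $\psi$ gives $u_j|A_j|\le N\psi^2$. Let $\mathcal P_j$ be a price grid of mesh at most $u_j$ and size $\lesssim1/u_j$. For $j\ge1$, each point of $A_j\times\mathcal P_j$ has a partner in $A_{j-1}\times\mathcal P_{j-1}$ within distance $3u_j$.

In one batch, evaluate $M_j=\lceil u_j^2/\epsilon^2\rceil$ common seeds at each level-$j$ point and its partner. This takes $\lesssim\Lambda N\psi^2/\epsilon^2$ calls, which is at most $N$ for large $K$.

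For $q\in\epsilon\mathbb Z\cap[0,C]$, estimate profit at each level-$J$ point by telescoping sample averages along its chain of partners. Each level-$j$ profit difference is $\lesssim u_j$ in absolute value. Hoeffding's inequality and a union bound show that the expected maximum error is
$$\lesssim\sum_{j\le J}u_j\sqrt{\Lambda/M_j}\lesssim\Lambda^{3/2}\epsilon.$$
For each $x\in\mathcal S$, maximize the estimate over price and order at a nearest feature vector in $A_J$. Profit is Lipschitz in $(x,p,q)$, so discretization adds $O(\epsilon)$. Expected regret is $\lesssim\Lambda^2\psi$.

**Lower bound.** Choose $A$ attaining $\psi$ and put $u=\operatorname{sep}(A)$. Divide $\mathcal P$ into $m=\lceil2/u\rceil$ equal intervals. A *site* pairs a point of $A$ with the midpoint of an interval. The open balls around the sites of radius
$$\sigma=\tfrac12\min\{u,(p_+-p_-)/m\}\asymp u$$
are disjoint. Put $\varphi_v(z)=(1-|z-v|/\sigma)^+$ and $b=\sigma\rho_-/4$. With $U$ uniform on $[0,1]$ and independent signs $\zeta_v$, define
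$$f(p)=\frac{2(p_+-c)}{p-c}-\frac{\rho(p)}2,\qquad Y(z)=f(p)+U+b\,\mathbf 1\{U\le\rho_-/2\}\sum_v\zeta_v\varphi_v(z).$$
Each $Y(z)$ is positive and has density at most two. Lemma 1 applies if $C\ge\max f+2$ and $L\ge\operatorname{Lip}(f)+1$.

Perturbed demands stay below $f(p)+\rho_-$. So $q^*=f(p)+\rho(p)$ is optimal, and
$$\max_q\pi(z,q)=(p-s)\,\mathbb E\big[Y(z)\mathbf 1\{Y(z)\le q^*\}\big]=2(p_+-c)+\frac{(p-s)b\rho_-}2\sum_v\varphi_v(z)\,\mathbb E\zeta_v.\tag{12}$$

Let a call reveal the scenario's $U$ and the sign of the ball containing the called context, if there is one. First make all signs fair. For each $x\in A$, at most one ball contains $(x,\hat p(x))$ with probability above $1/2$. Thus at least $|A|(m-1)\ge|A|/u$ sites have balls that the decision at their feature vector misses with probability at least $1/2$. One of them, $v$, receives at most $Nu/|A|$ calls in its ball on average.

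Now set $\mathbb P(\zeta_v=1)=1/2+\kappa$, where $\kappa=\frac15\min\{1,\sqrt{|A|/(Nu)}\}$. By Lemma 2, the decision still misses this ball with probability at least $1/4$. By (12), expected regret is $\gtrsim b\kappa\asymp\psi$. Lemma 1 completes the proof. ∎
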